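# The Complexity of LTL$_f$ Service Composition for Every Library of Nondeterministic Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the cost of composing nondeterministic services for an LTL$_f$ task depends on the services. We use the framework of De Giacomo, Favorito and Silo, in which the task constrains actions and cannot mention service states. For every library, that is, every class of services closed under renaming of actions, composition is in P or is complete for NP, PSPACE, EXPSPACE or 2EXPTIME. Five patterns, each recognizable in a service in polynomial time, determine the case. They also determine the complexity of the hardest fixed community in the library. In particular, composition is 2EXPTIME-complete for some fixed communities. This refutes the single-exponential bound originally stated for the framework and conjectured to be tight. When the community is part of the input, the lower bounds extend to satisfying a task with probability one using stochastic services.

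## 1 Introduction

Service composition builds a new behaviour by coordinating existing components. In the Roman Model [3], the components are finite state machines, and an orchestrator delegates each action to one of them.

De Giacomo, Favorito and Silo [1, 2] proposed a task-oriented version of this model. The orchestrator must produce a sequence of actions that satisfies a formula of Linear Temporal Logic on finite traces (LTL$_f$) and leaves every service in a final state, however the services resolve their nondeterminism. Synthesis and nondeterministic planning for LTL$_f$ are 2EXPTIME-complete [5, 6]. Here, however, the formula mentions only actions, and the orchestrator chooses all of them. For this reason, [1] avoids determinizing the automaton of the formula, states a single-exponential bound, and conjectures that it is the exact complexity.

In this paper, we ask for which services such a saving is possible, and we answer the question for every library of services (Theorem 1). There are five possible complexities, and EXPTIME is not among them: composition is either in PSPACE or EXPSPACE-hard. It is 2EXPTIME-complete already for a fixed number of copies of the cleaning robot used as an example in [1].

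The main difficulty is that the task cannot see what a service has done. It can ask the orchestrator to report an outcome, but the orchestrator may lie. We isolate one pattern, called a *drift*, that governs whether lies can be detected throughout an execution.

- If a service has a drift, two copies of it can audit each other. Together they can enforce an unbounded number of claims about the other services, although each copy is examined only once, at the end.
- If no service has a drift, every realizable task has a plan whose branching is bounded independently of the task.

These two facts also show that services interact. Two libraries can each be EXPSPACE-complete while their union is 2EXPTIME-complete.

Section 3 proves the classification. Section 4 transfers lower bounds to stochastic services, and Section 5 gives examples.

## 2 Preliminaries

**LTL$_f$.** Formulas are built from letters with Boolean connectives, next ($\bigcirc$) and until ($\mathcal U$). We also use eventually ($\Diamond$), always ($\Box$), weak next ($\bullet$) and weak until ($\mathcal W$). They are interpreted on finite words, with one letter at each position.

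A formula has an equivalent NFA whose states have polynomial length and which can be explored in polynomial space [4]. The subset construction gives a DFA whose states have exponential length. Satisfiability is PSPACE-complete [4], also over a fixed alphabet, since letters can be written in binary with a separator.

We often *relativize* a formula $\psi$ to a subsequence. Given a formula $\theta_v$ for each letter $v$ of $\psi$ and an optional stop letter $\dashv$, put $\mathit{in}=\neg{\dashv}\wedge\bigvee_v\theta_v$. Let $t$ commute with the Boolean connectives, and set

$$
\begin{aligned}
t(v)&=\theta_v,\\
t(\bigcirc\alpha)&=\bigcirc\big((\neg \mathit{in}\wedge\neg{\dashv})\,\mathcal U\,(\mathit{in}\wedge t(\alpha))\big),\\
t(\alpha\,\mathcal U\,\beta)&=(\neg{\dashv}\wedge(\mathit{in}\to t(\alpha)))\,\mathcal U\,(\mathit{in}\wedge t(\beta)).
\end{aligned}
$$

Then $(\neg \mathit{in}\wedge\neg{\dashv})\,\mathcal U\,(\mathit{in}\wedge t(\psi))$ has polynomial size. It evaluates $\psi$ on the positions that satisfy $\mathit{in}$ and precede the first $\dashv$, provided there are any.

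**Boolean matrices.** We use a Ramsey theorem of Jecker [7, Theorems 1 and 2]. Every sequence of
$$R(s,K)=\big(K\,2^{4s^2}\big)^{(s^2+s+2)/2}$$
Boolean $s\times s$ matrices contains $K$ consecutive nonempty factors whose products are the same idempotent matrix.

## 3 Composition over Libraries of Nondeterministic Services

### 3.1 Framework

A *service* is a tuple $\mathcal S=\langle\Sigma,A,\sigma_0,F,\delta\rangle$ with finite sets of states $\Sigma$ and actions $A$, an initial state $\sigma_0$, final states $F$, and a nonempty set of *outcomes* $\delta(\sigma,a)\subseteq\Sigma$ for each state and action. An action that is not on offer leads to an absorbing non-final error state. We write $p\xrightarrow{w}q$ if some path from $p$ to $q$ spells $w$.

A *community* is a finite family of services, and $s$ denotes their total number of states. A *configuration* gives a state for each service. It is *final* if all these states are final.

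At each step the orchestrator, which sees the whole history, selects a service and one of its actions. The environment selects the outcome, and the other services stay where they are. A history is *successful* if it ends in a final configuration and its actions satisfy the task $\varphi$. An orchestrator *realizes* $\varphi$ if each of its executions has a successful prefix.

A *library* $\Gamma$ is any class of services closed under injective renaming of actions. A *$\Gamma$-community* consists of services from $\Gamma$. We may assume that they have disjoint action sets: otherwise, tag each action with its service and replace each letter of $\varphi$ by the disjunction of its tagged versions.

**Problem 1** (Composition over $\Gamma$). *Given a $\Gamma$-community and an LTL$_f$ task over its actions, decide whether some orchestrator realizes the task.*

The library is fixed and may contain infinitely many different transition structures. Membership of the input services in $\Gamma$ is a promise.

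We first remove irrelevant nondeterminism, using alternating simulation [8, 9]. Let $p\preceq_0q$ mean that $p\in F$ implies $q\in F$. Let $p\preceq_{k+1}q$ mean that $p\preceq_0 q$ and
$$\forall a\ \ \forall q'\in\delta(q,a)\ \ \exists p'\in\delta(p,a):\quad p'\preceq_k q'.$$
These relations stabilize by $k=|\Sigma|^2$ at a preorder $\preceq$, the greatest fixpoint of this condition. Informally, $p\preceq q$ says that $q$ is at least as good for the orchestrator as $p$. Configurations are compared componentwise.

The *core* of a service is obtained by merging $\preceq$-equivalent states, keeping only the minimal outcomes of each action, and deleting unreachable states. This is well defined, because the outcome sets of equivalent states have the same upward closure. It takes polynomial time.

A state is *live* if the orchestrator can force the service from it into $F$. Fewer than $|\Sigma|$ steps then suffice.

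**Lemma 1.**

1. *Replacing a service by its core preserves the realizability of every task.*
2. *In a core, distinct members of $\delta(\sigma,a)$ are incomparable.*
3. *A core has at most one non-live state $\bot$. It is below all states, and $\delta(\bot,a)=\{\bot\}$ for all $a$.*

*Proof.* Consider the disjoint union of the service and its core. Relate two states if their representatives in the service are related by $\preceq$. Discarding non-minimal outcomes preserves upward closures, so this relation satisfies the fixpoint condition. Hence each state is equivalent to its class, and the order of the core is the induced order. This gives (2).

Suppose that the initial state of $\mathcal S$ is below that of $\mathcal S'$. An orchestrator for $\mathcal S$ can then be run on $\mathcal S'$ by maintaining an imagined state of $\mathcal S$ below the actual state of $\mathcal S'$. The actions are the same, and the actual state is final whenever the imagined one is. Applying this in both directions gives (1).

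A non-live state is non-final and has a non-live outcome for every action, so it is below every state. All non-live states are therefore equivalent, and (3) follows from (2). ∎

We say that a service has

- a **move** if, in its core, $\delta(\sigma_0,a)\ne\{\bot\}$ for some $a$;
- a **cycle** if some live state of its core lies on a cycle;
- a **fork** if some $\delta(\sigma,a)$ in its core has two members;
- a **recurrent fork** if some $\delta(\sigma,a)$ in its core has two members from each of which $\sigma$ is reachable;
- a **drift** if its core has states $p,q$ and a word $w$ with
$$p\xrightarrow{w}p,\qquad p\xrightarrow{w}q,\qquad q\xrightarrow{w}q,\qquad p\not\preceq q.$$

In a drift, $q$ may be $\bot$. All five patterns can be recognized in polynomial time. For a drift, test whether $(p,q,q)$ is reachable from $(p,p,q)$ in the synchronous product of three copies of the core.

A library has a pattern if one of its services does. A drift or a recurrent fork implies both a cycle and a fork, and each of these implies a move. So every library belongs to exactly one row of the following table.

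**Theorem 1.** *For every library $\Gamma$, Problem 1 has the following complexity.*

| Row | Patterns of $\Gamma$ | Community in the input | Hardest fixed community |
|---|---|---|---|
| 1 | no move | in P | in P |
| 2 | move, no fork, no cycle | NP-complete | in P |
| 3 | fork, no cycle | PSPACE-complete | in P |
| 4 | cycle, no fork | PSPACE-complete | PSPACE-complete |
| 5 | cycle and fork, no drift | EXPSPACE-complete | PSPACE-complete |
| 6 | drift, no recurrent fork | EXPSPACE-complete | EXPSPACE-complete |
| 7 | drift and recurrent fork | 2EXPTIME-complete | 2EXPTIME-complete |

*In the last column only the task is input. Membership holds for every fixed $\Gamma$-community, and hardness holds for some fixed $\Gamma$-community.*

By Lemma 1, we identify services with their cores in the proof.

### 3.2 Solution Technique

A *position* consists of a configuration and a state of the DFA of $\varphi$. Realizability is a reachability game on positions.

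**Proposition 1.** *Problem 1 is in 2EXPTIME. Moreover:*

1. *Without cycles it is in PSPACE. It is in NP if there are also no forks, and in P if there is no move or the community is fixed.*
2. *Without forks it is in PSPACE.*
3. *Without recurrent forks it is in EXPSPACE.*

*Proof.* The game has doubly exponentially many positions, which gives the general bound.

(1) A history that avoids $\bot$ has fewer than $s$ steps, so the game tree can be searched in polynomial space. Without forks it suffices to guess one history. Without a move only the empty history matters. For a fixed community the tree has constant size.

(2) The services are deterministic. Guess a path in their product with the NFA, one step at a time.

(3) The *rank* of a configuration is the sum, over the services, of the number of states reachable from the current state. It is at most $s^2$ and never increases. Without recurrent forks, each action has at most one outcome that preserves the rank.

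Call an action *safe* at a position if all its rank-decreasing outcomes are winning. A position is winning iff, by following rank-preserving outcomes of safe actions, one can reach either a successful position or a safe action with no rank-preserving outcome. This is a reachability question on vertices of exponential length. Savitch's algorithm answers it in exponential space, with recursive calls at smaller ranks to test safety. The recursion has depth at most $s^2$. ∎

It remains to treat communities without drifts. They may have recurrent forks, but we show that the orchestrator can ignore almost all outcomes.

A *plan* is a finite tree consisting of leaves, *action nodes*, which carry an action and have one child, and *branch nodes*, which have two children. Each node $x$ has a set $W(x)$ of configurations:

- at a leaf, the final configurations;
- at an action node with action $a$ and child $y$, the configurations all of whose $a$-outcomes lie in $W(y)$;
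- at a branch node with children $y,y'$, the set $W(y)\cup W(y')$.

By induction, each $W(x)$ is upward closed. A plan is *valid* if the initial configuration is in $W(\text{root})$ and every root-to-leaf action word satisfies $\varphi$.

A task is realizable iff it has a valid plan. Given a valid plan, the orchestrator descends it and keeps the configuration in $W$. Conversely, cut the executions of a realizing orchestrator at their first success. The resulting tree is finite by König's lemma, and branch nodes can separate the outcomes of each action.

**Lemma 2.** *If no service has a drift, every realizable task has a valid plan with fewer than*
$$B=2^s\big(R(s,2s+2)+1\big)=2^{O(s^4)}$$
*branch nodes on each path.*

*Proof.* Take a valid plan with the fewest nodes. Suppose that a root-to-leaf path has branch nodes $x_1,\dots,x_m$, in this order, with $m\ge B$. Let $y_j$ be the child of $x_j$ off the path.

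A *run* is a sequence of configurations that starts at the initial one and follows all the actions on the path. Write $r(j)$ for its configuration at $x_j$, and say that $r$ *exits at $j$* if $r(j)\in W(y_j)$. A run that is in $W$ at some node of the path remains in $W$ as long as it does not exit.

Removing $x_j$ and the subtree at $y_j$ gives a smaller plan, whose root set must miss the initial configuration. Descend the path in that plan, always choosing an outcome outside the set of the next node. This gives a run $r_j$ that ends in a non-final configuration and exits at no index other than $j$.

In the original plan, it follows that $r_j(l)\in W(x_l)$ for $l\le j$ and $r_j(l)\notin W(x_l)$ for $l>j$. By upward closure,
$$r_k(l)\not\preceq r_j(l)\qquad\text{whenever } j<l\le k. \tag{1}$$

There are at most $2^s$ configurations, so some configuration $c$ equals $r_j(j)$ for more than $R(s,2s+2)$ indices $j$. Associate with each action word the block-diagonal Boolean $s\times s$ matrix whose $i$-th block is the relation $\xrightarrow{w}$, where $w$ is the projection of the word on service $i$. By Jecker's theorem, these indices include $j_0<\dots<j_{2s+2}$ such that all the words between consecutive ones have the same idempotent matrix $e$. Put $j=j_0$ and $k=j_{2s+2}$.

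Call a state $\sigma$ *stable* if $(\sigma,\sigma)\in e$. A state that occurs in one run at two of the indices $j_1,\dots,j_{2s+1}$ is stable, since $e$ is idempotent. So each run contains an unstable state at no more than $s$ of these indices. Hence at one of them, $l$, all states in both $r_j(l)$ and $r_k(l)$ are stable.

Fix a service $i$, and let $p$ and $q$ be its states in $r_k(l)$ and $r_j(l)$. We have $(p,c_i)\in e$ because $r_k(k)=c$, and $(c_i,q)\in e$ because $r_j(j)=c$. Thus $e$ contains $(p,q)$ as well as $(p,p)$ and $(q,q)$. Since there is no drift, $p\preceq q$. This holds for all $i$, contradicting (1). ∎

**Proposition 2.** *Without drifts, Problem 1 is in EXPSPACE, and it is in PSPACE for every fixed community.*

*Proof.* Guess the plan of Lemma 2 depth first. Keep a DFA state and a set $Y$ of configurations that must be contained in $W$. Initially $Y$ contains only the initial configuration.

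At an action node, replace $Y$ by the set of all its outcomes and advance the DFA. At a branch node, guess a partition of $Y$ into two parts and treat them in turn. At a leaf, check that $Y$ consists of final configurations and that the DFA accepts. Only branch nodes use the stack, so there are at most $B$ frames, each of exponential size.

For a fixed community, $B$ is constant and the plan has at most $2^B$ leaves. Replace the DFA state by a tuple of NFA states, one for each leaf below the current node. Guess a transition for every entry at an action node, split the tuple into nonempty parts at a branch node, and check acceptance at a leaf. This takes polynomial space. Savitch's theorem removes the nondeterminism in both cases. ∎

Propositions 1 and 2 give all the upper bounds of Theorem 1.

### 3.3 Lower Bound Technique

We proceed in five steps: (1) we introduce scripts, which prescribe how services are used; (2) we compile scripts into tasks; (3) we use a drift to add assertions to scripts; (4) we encode computations as words; (5) we assemble the reductions. For each pattern of $\Gamma$, fix one service that has it. A *fresh copy* has new action names.

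**Step 1.** A *script* over a community is a finite directed graph with an initial node and some terminal nodes, which have no successors. Each node carries an action, an instruction $\mathsf{check}(i)$, or nothing. No action of service $i$ may be reachable from a node $\mathsf{check}(i)$. Nodes have names, not necessarily distinct, and a *condition* $\psi$ is an LTL$_f$ formula over these names.

In the *script game*, the orchestrator walks through the graph, and the environment resolves the actions it meets. The orchestrator wins if it reaches a terminal node such that

- no service is in $\bot$;
- every service checked on the way is in a final state;
- the sequence of visited nodes satisfies $\psi$.

This is a reachability game, so it is determined. Some terminal nodes are named $\mathit{win}$, and every condition below tacitly includes the disjunct $\Diamond\mathit{win}$.

For a state $q$ of service $i$, we define an acyclic script fragment $\mathrm{Test}(i,q)$. It has nodes $(r,k)$ for $r\in\Sigma$ and $0\le k\le|\Sigma|^2$. Its entry is $(q,|\Sigma|^2)$, and its exit is a node $\mathsf{check}(i)$. For $k\ge1$, each action $a$ and each $r'\in\delta(r,a)$, there is a route from $(r,k)$ to $(r',k-1)$ through a new node carrying $a$. If $r\notin F$, there is also an edge from $(r,k)$ to the exit. To *pass* the test is to reach the exit with service $i$ in a final state.

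**Lemma 3.** *If service $i$ is in state $p$, the orchestrator can force passing $\mathrm{Test}(i,q)$ iff $p\not\preceq q$.*

*Proof.* It can force passing from $(r,k)$ iff either $p\in F$ and $r\notin F$, or $k\ge1$ and there are $a$ and $r'\in\delta(r,a)$ such that it can do so from $(r',k-1)$ for every $p'\in\delta(p,a)$. This is the recursion that defines $p\not\preceq_k r$. ∎

A script *follows* a path of live states of service $i$ by executing its actions in order. After each action, it offers a *side exit* through $\mathrm{Test}(i,r)$ to $\mathit{win}$, where $r$ is the state prescribed by the path. If the outcome is $r$, the environment can make this test fail. At the first outcome different from $r$, the orchestrator can pass it, by Lemmas 1(2) and 3. So the environment must stay on the path, and the side exits are then useless.

A *coin* uses a fresh copy $i$ of a service with a fork $p_0,p_1\in\delta(\sigma,a)$. It follows a path to $\sigma$ and executes $a$. The orchestrator then chooses $b\in\{0,1\}$ and goes through $\mathrm{Test}(i,p_{1-b})$ to *exit $b$*. It can always pass one of these two tests. If the outcome is $p_b$, it can force passing only the test leading to exit $b$. Thus a coin lets the environment choose one bit, once.

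**Step 2.** The nodes of a script are not actions, so we use further services to announce them.

**Lemma 4.** *Let $\Gamma$ have a move. Consider a script over a $\Gamma$-community and a condition $\psi$, and assume that the script is acyclic or that $\Gamma$ has a cycle. In polynomial time one can build a $\Gamma$-community, independent of $\psi$, and a task that is realizable iff the orchestrator wins the script game.*

*Proof.* A *flag* is the move of a fresh copy of a service with a move. It can be executed once without reaching $\bot$. A *clock* is a fresh copy of a service with a cycle, together with a fixed path to a live cycle. Let this path spell $u$, and let the cycle spell $w\neq\varepsilon$.

*The graph.* We build a graph $G$ with one action on each node. For an acyclic script, replace each node $v$ by a chain consisting of a fresh flag, the action of $v$ if it has one, and another fresh flag. For a script with cycles, do the following instead.

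1. Give each node $v$ two clocks of its own. Replace $v$ by a chain that spells $w$ on the first clock, the action of $v$ if it has one, and $w$ on the second clock.
2. Start $G$ with a chain that spells, for each clock, its word $u$ followed by a fresh flag.
3. After each clock action in these chains, add a side exit that tests the clock against its prescribed state. Encode these *clock tests* with fresh flags, as in the acyclic case.

In both cases, connect the chains of all terminal nodes to one last node, which carries a fresh flag $\dashv$. Different successors of a node carry different actions, so a word determines at most one path from the initial node $x_0$.

*Recognizing nodes.* Let $d=\max(|u|,|w|)$, or $d=1$ in the acyclic case. Consider a path that has $d+1$ nodes, or that is shorter and ends at the last node. We claim that its word determines its first node.

A flag occurs on only one node. An action of an original service is followed by an action of the second clock or flag of its chain, which identifies the chain. If the first letter belongs to a clock, look at the next letter of a different service. If that letter is a flag other than $\dashv$, its node has a unique predecessor. Otherwise, the clock has just completed its word $w$. In either case, counting backwards identifies the first node.

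Let $\mathit{at}_x$ say that the remaining word begins with the word of such a path from $x$. It has polynomial size, since $d$ is constant. On a word that spells a path from $x_0$ to the last node, $\mathit{at}_x$ holds at a position of that path iff the path is at $x$.

*The task.* It is the conjunction of three requirements.

- The word up to the first $\dashv$ spells a path from $x_0$ to the last node:
$$\mathit{at}_{x_0}\wedge\Big(\bigwedge_{x\text{ not last}}\big(\mathit{at}_x\to\bigcirc\bigvee_{x\to y}\mathit{at}_y\big)\Big)\,\mathcal U\,{\dashv}.$$
- A checked service is never used again. For each $x$ that starts the chain of a node $\mathsf{check}(i)$, including those in clock tests, we require $(\mathit{at}_x\to\Box\bigwedge_{a\in A_i}\neg a)\,\mathcal U\,{\dashv}$.
- Either the path enters a clock test, or $\psi$ holds when relativized to the first nodes of the chains of script nodes.

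*Correctness.* Suppose that the orchestrator wins the script game. It follows its strategy in $G$, and if a clock leaves its path, it takes and passes the clock test. In either case it reaches $\dashv$ with all services live and all checked services final. It then drives the unchecked services to final states, one after another.

Suppose instead that the environment wins the script game. It follows its strategy on the original services, keeps the clocks on their paths, and makes every clock test fail. A successful history cannot pass through a clock test, because that clock would remain non-final. Any other successful history would give a play of the script won by the orchestrator, since $\bot$ is absorbing and checked services do not move again. So there is no successful history. ∎

**Step 3.** A test uses up the service that it examines. We now obtain tests that can be repeated.

An *assertion* is a node $v$ that carries nothing and has an attached script $T_v$, its *body*. The body uses the same services and has no assertions, and $\psi$ may mention its nodes. The restriction on checks applies as if there were an edge from $v$ to $T_v$.

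The body is never entered. The assertion is *true* at a visit if the orchestrator would have a winning strategy were the play to continue in $T_v$. The orchestrator loses on visiting a false assertion.

**Lemma 5** (Mutual audit). *If $\Gamma$ has a drift, assertions can be eliminated in polynomial time, without changing the winner, by adding two services from $\Gamma$. The new script does not depend on the condition.*

*Proof.* Let $H_1,H_2$ be fresh copies of a service with a drift $p,q,w$. Fix a path $\pi$ from $p$ to $p$ that spells $w$. Change the script as follows.

1. At the start, follow a path to $p$ on each of $H_1$ and $H_2$.
2. Make each assertion $v$ an ordinary node. Between $v$ and its successors, execute $w$ on $H_1$ and then on $H_2$. After each action of $H_h$, offer a side exit through $\mathrm{Test}(H_h,r)$, then through $\mathrm{Test}(H_{3-h},q)$, and then into $T_v$. Here $r$ is the state prescribed by $\pi$.
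3. After each old terminal node outside the bodies, append $\mathrm{Test}(H_1,q)$, whose exit becomes terminal instead.

Relativize $\psi$ to the old nodes, including those of the bodies.

Suppose that the orchestrator wins the old game, and let it use the same strategy. If $H_1$ and $H_2$ stay on their paths, it reaches an old terminal node with $H_1$ in $p$. It passes the final test because $p\not\preceq q$. A deviation in item 1 lets it win at once. If $H_h$ first leaves $\pi$ after an assertion $v$, it takes the side exit. It passes the first test by Lemma 1(2), and the second because $H_{3-h}$ is resting in $p$. It then wins in $T_v$, because the assertion was true.

Suppose that the environment wins the old game. It uses the same strategy, and keeps $H_1$ and $H_2$ on their paths until a false assertion is visited. Until then, every side exit fails its first test, and reaching an old terminal node loses as it did in the old game.

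At the first false assertion $v$, the environment moves each of $H_1,H_2$ along $p\xrightarrow{w}q$. The side exits available during this stage lead into $T_v$, where the environment wins. At every later assertion, it moves each of them along $q\xrightarrow{w}q$. While one of the two is moving, the other rests in $q$, so every later side exit fails its second test. The final test on $H_1$ fails too. Hence the orchestrator cannot win. ∎

**Step 4.** We use a standard encoding of computations; compare [11, 12]. Fix an alternating Turing machine $M$ that uses $2^m$ tape positions on inputs of length $m$ and halts on every computation path. Each non-halting machine configuration has two successors, numbered $0$ and $1$. We can choose $M$ to accept a 2EXPTIME-complete language [13] or, with no universal states, an EXPSPACE-complete language.

Store the control state in the scanned symbol. A *tile* consists of a symbol, its two neighbours, and a *choice bit* that selects the successor configuration. A tile therefore determines the next symbol at its position. A *cell* is a tile followed by an $m$-bit address, and a *line* consists of $2^m$ cells. If $M$ has universal states, each line is preceded by a *toss* $h_0$ or $h_1$. Tiles, bits and tosses form a fixed alphabet.

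A word is *locally correct* if it is a sequence of lines, the last possibly cut short, in which:

- the complete cells of each line have consecutive addresses starting from $0$;
- neighbouring tiles of a line overlap correctly and have the same choice bit, with end markers at the borders;
- the first line describes the initial configuration, and nothing follows a halting line;
- a line with a universal state has the choice bit given by its toss.

There is a polynomial-size formula $\mathit{loc}$ for this property, and a formula $\mathit{acc}$ saying that the word ends with a complete accepting line.

A word is *correct at address $x$* if, for any two successive complete cells with address $x$, the second has the symbol determined by the first. Let $\mathit{cell}$ mark the tiles of complete cells. If formulas $\beta_1,\dots,\beta_m$ give the bits of $x$, correctness at $x$ is expressed by
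$$\mathit{vert}=\Box\bigwedge_{\text{tiles }t}\Big(\mathit{col}\wedge t\to\bullet\big(\neg\mathit{col}\ \mathcal W\ (\mathit{col}\wedge\mathit{succ}_t)\big)\Big),$$
where $\mathit{col}=\mathit{cell}\wedge\bigwedge_{k=1}^m(\bigcirc^k1\leftrightarrow\beta_k)$ and $\mathit{succ}_t$ is the disjunction of the tiles whose symbol is the one determined by $t$.

A word is *correct* if it is locally correct and correct at every address. Such a word describes an initial part of a computation, so its length is bounded in terms of the input. The empty word counts as correct.

A script *writes* a letter by visiting a node with that name. The formulas above are always relativized to the nodes they concern.

**Step 5.** We now prove the lower bounds of Theorem 1. Each script is compiled by Lemma 4, after an application of Lemma 5 if it has assertions.

*Rows 2 and 3.* For Boolean satisfiability, use an acyclic script with one binary choice for each variable. The condition is the Boolean formula with its $k$-th variable replaced by $\Diamond e_k$, where $e_k$ is the node for the value $1$. For quantified Boolean formulas, follow the order of the quantifiers and use coins for the universal variables.

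*Row 4, and the fixed community of row 5.* Use a hub from which the orchestrator can either write any letter of a fixed alphabet and return, or go to a terminal node $\mathit{end}$. With the input formula as the condition on the written word, it wins iff that formula is satisfiable. The script is fixed, so the compiled community is fixed.

*Row 5.* Let $M$ have no universal states. The script writes a word from a hub and then runs $m$ coins. The condition is $\mathit{loc}\wedge\mathit{acc}\wedge\mathit{vert}$ with $\beta_k=\Diamond e_k$, where $e_k$ is exit $1$ of the $k$-th coin. The environment selects the address after the word has been written. So the orchestrator wins iff some correct word satisfies $\mathit{acc}$, that is, iff $M$ accepts.

*Row 6.* Take the same machine and the hub script with terminal node $\mathit{end}$. Make the hub an assertion whose body is a single terminal node $\mathit{probe}$. The condition is
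$$(\Diamond\mathit{end}\wedge\mathit{loc}\wedge\mathit{acc})\ \vee\ (\Diamond\mathit{probe}\wedge\mathit{vert}),$$
where $\beta_k=\Diamond(\mathit{cell}\wedge\bullet\Box\neg\mathit{cell}\wedge\bigcirc^k1)$. The assertion is true iff the word written so far is correct at the address of its last complete cell. It is visited after every letter, so all addresses are checked. The orchestrator again wins iff $M$ accepts, and the script is fixed.

*Row 7.* Let $M$ be alternating, and extend the script of row 6 so that the environment chooses the tosses. Take a fresh copy $X$ of a service with a recurrent fork $p_0,p_1\in\delta(\sigma,a)$, and begin by following a path to $\sigma$. The only way to write a toss is the following loop at the hub.

1. Execute $a$ on $X$.
2. The orchestrator names some $r\in\delta(\sigma,a)$. For each other $r'\in\delta(\sigma,a)$, it visits an assertion whose body is $\mathrm{Test}(X,r')$ followed by $\mathit{win}$.
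3. If $r\notin\{p_0,p_1\}$, go to $\mathit{win}$. If $r=p_b$, follow a path from $p_b$ to $\sigma$, write $h_b$, and return to the hub.

By Lemmas 1(2) and 3, all the assertions in item 2 are true iff $r$ is the actual outcome. So the environment must choose $p_0$ or $p_1$, and its choice determines the toss.

If $M$ accepts, the orchestrator writes the true computation, resolving existential choices by an accepting strategy, and wins. If $M$ rejects, the environment chooses each toss by a rejecting strategy for the machine configuration that should come next. No correct word with these tosses satisfies $\mathit{acc}$, so the orchestrator loses. The script is fixed, which completes the proof of Theorem 1. ∎

**Computational cost.** Since EXPTIME $\ne$ 2EXPTIME, row 7 contradicts the bound in [1, Theorem 2] and the conjecture that follows it. The error is in the completeness part of [1, Theorem 1]. That construction makes the orchestrator choose a transition of the NFA before it sees the outcome of the action, but the outcome may determine which actions are possible next.

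For example, let $\delta(\sigma_0,a)=\{\sigma_1,\sigma_2\}$, $\delta(\sigma_1,b)=\delta(\sigma_2,c)=\{\sigma_0\}$ and $F=\{\sigma_0\}$, with all other transitions leading to the error state. The task $\bigcirc b\vee\bigcirc c$ is realizable. With an NFA that selects a disjunct on reading the first letter, however, the orchestrator loses.

The construction is complete for libraries without forks. There, a successful word for the cores succeeds in the original services whatever the outcomes, by the proof of Lemma 1. An accepting run can therefore be chosen in advance.

## 4 Composition over Libraries of Stochastic Services

A *stochastic service* assigns positive rational probabilities to the outcomes of each action. In [1], the first objective is to maximize the probability of reaching a successful history, and the second is to minimize cost. We consider a decision problem for the first objective.

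**Problem 2** (Almost-sure composition over $\Gamma$). *Given a $\Gamma$-community with probabilities and an LTL$_f$ task, decide whether some orchestrator succeeds with probability $1$.*

Contrary to [1, Theorem 3], this differs from realizability: retrying an action until it succeeds works with probability $1$, but not on every execution. The lower bounds therefore need a further argument.

**Theorem 2.** *Problem 2 is in 2EXPTIME. For $\Gamma$ in rows 2–7, it is hard for the class in the column "Community in the input", whichever positive probabilities are fixed for the services. In particular, it is 2EXPTIME-complete in row 7.*

*Proof.* For the upper bound, form the product of the community with the DFA. Maximal reachability probabilities in this Markov decision process can be computed by linear programming [20].

For the lower bounds, we modify the instances of Section 3.3. Realizability implies success with probability $1$. The converse holds for an orchestrator whose successful histories have bounded length, because each of its finite executions has positive probability.

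First, require that at most $s$ actions follow the first $\dashv$. This leaves enough time to drive all live services to final states. In rows 2 and 3, the graph $G$ is acyclic, so all successful histories now have bounded length.

In row 4, the cores have no forks, so the clock tests can be omitted. Every successful history then gives a model of the input formula, and negative instances have success probability $0$.

In rows 5–7, insert an *inspection* immediately before $\dashv$, so that every path to $\dashv$ passes through it. It consists of $m$ coins on fresh services, encoded with flags. Its first flag takes the role of $\dashv$ in the argument that recognizes nodes. Add the requirements that the written word is locally correct and that, unless a side exit of these coins is taken, it is correct at the address they select.

The winning strategies of Step 5 write only correct words, so positive instances remain realizable. The inspection only adds obligations, so negative instances remain unrealizable.

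Now let an orchestrator succeed with probability $1$. Every cycle of $G$ writes a letter. So there is an $L$ such that any history that follows $G$ for $L$ steps without reaching the inspection has written a word too long to be correct.

After such a history, success requires passing the inspection with an incorrect word. The environment can prevent this in the cores, and hence in the actual services by Lemma 1. The inspection and the actions after it have bounded length. Therefore chance also prevents success, with probability at least some $\varepsilon>0$ that does not depend on the history.

It follows that the orchestrator has no such history. Its successful histories thus have bounded length, and it realizes the task. ∎

Consequently, the single-exponential bound for stochastic composition in [1, Theorem 6] also fails.

## 5 Examples

In each example, the first state named is initial, and unlisted transitions lead to $\bot$. A service generates the library of its renamed copies.

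**Garden bots.** Bot 1 of [1] has a final state $a_0$, with $\delta(a_0,\mathit{clean})=\{a_0,a_1\}$ and $\delta(a_1,\mathit{empty})=\{a_0\}$. Its two states are incomparable, so it has a recurrent fork. It has a drift with $p=a_0$, $q=\bot$ and $w=\mathit{clean}\,\mathit{clean}$. It is therefore in row 7. Bots 2 and 3 are deterministic and have cycles, so they are in row 4.

**A coin that can be read once.** From either $h$ or $t$, the action $\mathit{flip}$ has outcomes $\{h,t\}$. The only final state is reached by $\mathit{heads}$ from $h$ or by $\mathit{tails}$ from $t$, and it offers no action. There is a recurrent fork, and a drift with $p=h$, $q=t$ and $w=\mathit{flip}$. So a fixed number of these services make composition 2EXPTIME-complete, although each reveals only one outcome.

**A breakable tool.** Let $\delta(\mathit{ok},\mathit{use})=\{\mathit{ok},\mathit{broken}\}$ and $\delta(\mathit{broken},\mathit{scrap})=\{\mathit{done}\}$, with $\mathit{ok}$ and $\mathit{done}$ final. There is a drift from $\mathit{ok}$ to $\bot$ but no recurrent fork. This is row 6.

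**A guesser.** Let $\delta(\sigma,a)=\{p_0,p_1\}$, $\delta(p_b,b)=\{\sigma\}$ and $\delta(p_b,1-b)=\{\top\}$, where $\sigma$ and $\top$ are final and $\top$ loops on every action. The words $10$ and $01$ show that $p_0$ and $p_1$ are incomparable, so the fork is recurrent.

There is no drift. Among $\sigma,p_0,p_1$, the first letter of a cycle determines the state at which it starts. Moreover, no word that spells a cycle at a live state can lead from that state to $\bot$. The only candidate for $q$ is therefore $\top$, which is above every state.

The guesser is thus in row 5, and every fixed community of guessers is in PSPACE. Together, guessers and breakable tools are in row 7: two tools can audit what the orchestrator reports about a guesser.

## 6 Related Works

**Service composition and planning.** The framework is due to De Giacomo, Favorito and Silo [1, 2]. Our corrections and theorem numbers refer to the arXiv version [1]. Classical Roman Model composition, where the target is a transition system, is EXPTIME-complete [3, 16]. Lustig and Vardi [19] study synthesis from libraries of transducers joined by data flow or control flow, which is a different kind of composition.

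The 2EXPTIME lower bounds for LTL$_f$ synthesis and planning [5, 6], and for LTL on Markov decision processes [11], use systems designed for the reduction and formulas that observe the environment. Pistore and Vardi [15] obtain PSPACE, EXPSPACE and 2EXPTIME bounds by varying the path quantifiers of a planning goal. Resolving the nondeterminism of an automaton during a game is the subject of good-for-games automata [17].

**Classifications and techniques.** Classifying all libraries of components follows the example of Schaefer's theorem [18]. The closest classification we know in temporal logic is that of Kuhtz and Finkbeiner [14], who relate the complexity of LTL model checking to the cycle structure of Kripke frames. Their setting has one player, and the states can be labelled for the formula to see.

Alternating simulation comes from [8], and minimization with respect to it is studied in [9]. Our core is a reduction of that kind, and Lemma 3 is a form of the usual simulation game. The three paths of a drift form the pattern of Weber and Seidl [10] for infinite ambiguity, with $p\ne q$ strengthened to $p\not\preceq q$. Comparing addresses with the last block of every prefix, as in row 6, is an idea used by Bansal et al. [12]. To our knowledge, the bounded-branching lemma, the mutual audit and the resulting classification are new.

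## 7 Discussion and Conclusion

We have classified LTL$_f$ composition over every library of nondeterministic services. Restricting tasks to actions does not lower the worst-case complexity, because a drift lets the task enforce truthful reports about outcomes. Without drifts, every fixed community admits a polynomial-space algorithm that uses a bounded number of NFA runs and needs no determinization.

Two questions remain open. First, Theorem 1 identifies the hardest fixed community of each library, but it does not classify each community separately, since the reductions need spare copies of services. Second, for stochastic services we have matching bounds only in row 7. An outcome that an adversary would never choose may still be obtained by retrying, so a full stochastic classification needs a finer notion than the core.
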